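\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\DeclareMathOperator{\osc}{osc}

\title{Sharp third-order bounds for the worst-case bias\\
of the independence assumption under a Gaussian copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a table $g$ be evaluated at two ordinal grades that discretise a normal pair with correlation $\lambda$, and let $S_\lambda(g)$ be the largest error, over all thresholds, of computing its mean under independence. Loginov showed that $S_\lambda(g)=|\lambda|\rho(g)/(2\pi)+O(\lambda^2)$, where $\rho(g)$ is the largest interaction contrast of $g$, and conjectured a cubic remainder when that contrast is attained only once. We prove that the remainder is cubic for every fixed table, and we find the sharp constant. The supremum of $S_\lambda(g)/\rho(g)$ over non-additive tables with at most $m$ grades on the shorter scale is
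\[
\frac{\arcsin|\lambda|}{2\pi}+(1+o(1))\,\frac{|\lambda|^3}{8\pi}\,(m-2)\tanh\frac{\ln(1/|\lambda|)}{m-2}
\qquad(\lambda\to0),
\]
uniformly in $m\ge3$. For tables of unrestricted size we determine the supremum up to $o(|\lambda|^3)$. Under the hypothesis of the conjecture, $S_\lambda(g)$ equals $\rho(g)\arcsin|\lambda|/(2\pi)$ exactly, on an explicit interval around $\lambda=0$ that depends on $g$. For every table and every $|\lambda|<1$ it is at most twice this value. We also obtain remainders of cubic order, up to a logarithm, for the Ali--Mikhail--Haq, Frank, Plackett and positively dependent Clayton families near independence.
\end{abstract}

\noindent\emph{Keywords:} copula, weak dependence, ordinal data, Mehler expansion, mixed area, decision table

\noindent\emph{Classification:} 62H05, 60E15, 62H20

\section{INTRODUCTION}\label{sec:intro}

Let $(U,V)$ have a copula $C$ as its distribution function. Dividing the ranges of $U$ and $V$ into $r$ and $c$ consecutive intervals, some possibly empty, produces grades $X\in[r]=\{1,\dots,r\}$ and $Y\in[c]$. For a table $g:[r]\times[c]\to\R$ put
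\[
S_C(g)=\sup\bigl|\E_C\,g(X,Y)-\E_\Pi\,g(X,Y)\bigr|,
\]
where $\Pi$ is the independence copula and the supremum runs over all such divisions. This is the guarantee available to someone who treats the grades as independent and does not know their marginal laws in advance. It was introduced by Loginov \cite{Loginov}, building on covariance identities and inequalities of Hoeffding type \cite{Beare,Cuadras}.

The volume of the rectangle with rows $i<i'$ and columns $j<j'$ is $g(i',j')-g(i',j)-g(i,j')+g(i,j)$. Let $\rho(g)$ be the largest absolute volume, and let $\varepsilon(C)=\sup|C-\Pi|$. Two-point marginals give
\begin{equation}\label{eq:lower}
S_C(g)\ge\rho(g)\,\varepsilon(C)
\end{equation}
\cite[Proposition~2.3]{Loginov}. For the Gaussian copula with correlation $\lambda\in(-1,1)$ we write $S_\lambda(g)$ and $\varepsilon_\lambda$; here $\varepsilon_\lambda=\arcsin|\lambda|/(2\pi)$, attained at the medians. The main theorem of \cite{Loginov}, Theorem~4.3 there, complements \eqref{eq:lower} by
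\begin{equation}\label{eq:old}
S_\lambda(g)\le\frac{|\lambda|}{2\pi}\,\rho(g)+\min\bigl\{V(g)R(|\lambda|),\ \rho(g)G_2(|\lambda|)\bigr\},
\end{equation}
where $V(g)$ is the Vitali variation of $g$, and $R$ and $G_2$ are explicit functions of exact order $\lambda^2$. On numerical grounds, it is conjectured in \cite[Section~7]{Loginov} that the true remainder is $O(|\lambda|^3)$ if only one rectangle attains $\rho(g)$. For tables with ties a quadratic term is not ruled out there. Ties are common: they occur in about $83\%$ of the classes of monotone $4\times4$ tables enumerated in that paper. The sequel \cite{LoginovStage} adapts the bound to known marginals and leaves the worst case unchanged.

We study the best constants
\[
K_m(\lambda)=\sup\Bigl\{\frac{S_\lambda(g)}{\rho(g)}:\ \min(r,c)\le m,\ \rho(g)>0\Bigr\},\qquad 3\le m\le\infty .
\]
Their excess over $\varepsilon_\lambda$ is described by
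\begin{equation}\label{eq:Lambda}
\Lambda_m(\lambda)=(m-2)\tanh\frac{\ln(1/|\lambda|)}{m-2},\qquad
\Lambda_\infty(\lambda)=\ln\frac1{|\lambda|}.
\end{equation}

\textbf{Results.} Our main result, Theorem~\ref{thm:main}, states that
\[
K_m(\lambda)=\frac{\arcsin|\lambda|}{2\pi}+(1+o(1))\,\frac{|\lambda|^3}{8\pi}\,\Lambda_m(\lambda)\qquad(\lambda\to0),
\]
uniformly in $3\le m\le\infty$, and gives an explicit upper bound for $|\lambda|\le\frac12$. Hence no table has a quadratic term, and the conjecture holds without its uniqueness hypothesis. For fixed $m$ the sharp coefficient of the excess is $(m-2)/(8\pi)$. If the number of grades is unrestricted, a logarithm is unavoidable:
\[
K_\infty(\lambda)=\frac{\arcsin|\lambda|}{2\pi}+\frac{|\lambda|^3}{8\pi}\Bigl(\ln\frac1{|\lambda|}+0.5362\ldots+o(1)\Bigr).
\]
Under the uniqueness hypothesis more than the conjecture is true. If all rectangles but one have absolute volume at most $(1-\delta)\rho(g)$, then \eqref{eq:lower} is an equality for $|\lambda|\le\delta/33$, whatever the size of the table (Theorem~\ref{thm:exact}).

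Two further results accompany these. For all $|\lambda|<1$ we have $S_\lambda(g)\le2\rho(g)\varepsilon_\lambda$, and no smaller factor works for all $g$ and $\lambda$ (Proposition~\ref{prop:all}). For the Ali--Mikhail--Haq, Frank, Plackett and positively dependent Clayton families, \eqref{eq:lower} is accurate to $\rho(g)\,O(|t|^3\ln(1/|t|))$ as the distance $t$ of the parameter from independence tends to zero (Corollary~\ref{cor:families}). The corresponding remainder in \cite[Theorem~5.1]{Loginov} is $V(g)\,O(t^2)$.

\textbf{Relation to earlier methods.} Like \cite{Loginov}, we start from Mehler's expansion. Estimating its terms separately, as is done there, always costs a multiple of $\lambda^2$. We keep the first two terms together. They form a kernel of rank two, and the bias produced by this kernel is at most half the perimeter of a plane polygon with one side for each grade. The argument adapts two classical facts of convex geometry: a convex polygon is a Minkowski sum of triangles and segments \cite{YB}, and the mixed area is symmetric \cite{Schneider}. We prove directly what we need of them. The matching lower bounds use $0$--$1$ tables with nested rows. Such tables occur for another purpose in the proof of \cite[Theorem~3.2]{Loginov}, and one of them appears in the numerical experiments of that paper.

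\section{TWO LEMMAS ON KERNELS OF RANK TWO}\label{sec:lemmas}

Write $\osc\phi=\sup\phi-\inf\phi$. If $\nu$ is a signed measure of total mass zero and total variation norm $\|\nu\|$, subtracting the midrange of $\phi$ gives
\begin{equation}\label{eq:osc}
\Bigl|\int\phi\,d\nu\Bigr|\le\tfrac12\,\|\nu\|\osc\phi .
\end{equation}

Put $w(y)=\e^{-y^2/2}$. By a \emph{weight} we mean an even measurable function $\omega$ with $0\le\omega\le w$ and $\int_\R(1-y^2)\omega(y)\,dy=0$; the function $w$ itself is a weight. For a weight $\omega$ and $\bu\in\R^2$ define
\[
\bv(y)=\omega(y)\,(y,1-y^2),\qquad \Gamma(b)=\int_b^\infty\bv(y)\,dy,\qquad
N_\omega(\bu)=\max_{b\in[-\infty,\infty]}\bigl|\langle\bu,\Gamma(b)-\tfrac12\Gamma(0)\rangle\bigr| .
\]
Then $\Gamma(\pm\infty)=0$ and $N_\omega$ is a seminorm.

\begin{lemma}[Rank-two bound]\label{lem:ranktwo}
Let $f_1,\dots,f_r$ be bounded measurable functions on $\R$ with $\osc(f_i-f_k)\le1$ for all $i,k$, and let $\bu_1,\dots,\bu_r\in\R^2$ have sum zero. Then
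\[
\Bigl|\sum_{i=1}^r\int_\R f_i(y)\,\langle\bu_i,\bv(y)\rangle\,dy\Bigr|\le\sum_{i=1}^rN_\omega(\bu_i).
\]
\end{lemma}

\begin{proof}
\emph{Reduction to three functions.} The cone $\{t\in[0,\infty)^r:\sum t_i\bu_i=0\}$ is cut out of the orthant by two equations, so its extreme rays have at most three nonzero coordinates. Hence $(1,\dots,1)$ is a finite sum of elements $t$ of the cone with at most three nonzero coordinates. Adding the inequalities for the systems $(t_i\bu_i)_i$ gives the inequality for $(\bu_i)_i$. We may therefore take $r=3$, repeating a function with a zero vector if necessary. Indices are now read modulo $3$.

\emph{Three functions.} Write $\bu_i=\bp_i-\bp_{i+1}$ and $s_i=\langle\bp_i,\bv\rangle$, so that $\int s_i=0$. For every integrable $\zeta$ with $\int\zeta=0$, \eqref{eq:osc} gives
\[
\Bigl|\sum_i\int f_i\langle\bu_i,\bv\rangle\Bigr|
=\Bigl|\sum_i\int(f_i-f_{i-1})(s_i-\zeta)\Bigr|
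\le\frac12\int\sum_i|s_i-\zeta| .
\]
Let $s_{(1)}\le s_{(2)}\le s_{(3)}$ be the values of the $s_i$ in increasing order. Changing the signs of all $\bp_i$ if necessary, assume $\int s_{(2)}\le0$. Since $\int s_{(3)}\ge0$, some convex combination $\zeta$ of $s_{(2)}$ and $s_{(3)}$ has integral zero. For this choice $\sum_i|s_i-\zeta|=s_{(3)}+\zeta-s_{(1)}-s_{(2)}$, so the right-hand side above equals $\int s_{(3)}$.

\emph{Evaluation.} With $y=\tan(\psi/2)$ we have $(2y,1-y^2)=(1+y^2)(\sin\psi,\cos\psi)$. Thus the direction of $(y,1-y^2)$ turns monotonically through one revolution as $y$ runs over the circle $\R\cup\{\infty\}$. This circle consequently splits into three arcs $A_1,A_2,A_3$, possibly degenerate, with $s_{(3)}=s_i$ on $A_i$. Let $b_i$ be the point separating $A_i$ from $A_{i+1}$. As $\Gamma(\pm\infty)=0$, we have $\int_{A_i}\bv=\pm(\Gamma(b_i)-\Gamma(b_{i-1}))$, where the sign depends only on the cyclic order of the arcs. Therefore
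\[
\int s_{(3)}=\pm\sum_i\langle\bu_i,\Gamma(b_i)\rangle
=\pm\sum_i\langle\bu_i,\Gamma(b_i)-\tfrac12\Gamma(0)\rangle\le\sum_iN_\omega(\bu_i).\qedhere
\]
\end{proof}

For $\alpha,\beta\ge0$ put
\[
P_\omega(\alpha,\beta)=\int_0^\infty[\beta(1-y^2)-\alpha y]^+\omega(y)\,dy,\qquad
Q_\omega(\alpha,\beta)=\int_0^\infty[\beta(y^2-1)-\alpha y]^+\omega(y)\,dy .
\]

\begin{lemma}[The seminorm]\label{lem:N}
Let $\alpha,\beta\ge0$.
\begin{itemize}
\item[(i)] For every weight and every choice of signs,
$N_\omega(\pm\alpha,\pm\beta)=\frac\alpha2\int_0^\infty y\,\omega(y)\,dy+\max\{P_\omega,Q_\omega\}$.
\item[(ii)] $N_w(\alpha,\beta)\le\frac12\sqrt{\alpha^2+2\beta^2}$.
\item[(iii)] If $\alpha>0$, then $Q_w\le P_w\le\beta^2/(2\alpha)$ and $Q_w\le\beta^3/\alpha^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first coordinate of $\Gamma$ is even and the second is odd, so the signs play no role. By continuity assume $\beta>0$. The roots of $\alpha y+\beta(1-y^2)$ are $a$ and $-1/a$, where $a\ge1$ and $\alpha=\beta(a-1/a)$. The function $F(b)=\langle(\alpha,\beta),\Gamma(b)\rangle$ vanishes at $\pm\infty$, is nonincreasing between the roots and is nondecreasing elsewhere. Its maximum is $F(-1/a)=F(0)+P_\omega$ and its minimum is $F(a)=-Q_\omega$. Since $F(0)=\alpha\int_0^\infty y\omega$, the formula follows.

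(ii) For $\omega=w$ we have $\Gamma(b)=(w(b),-bw(b))$. The inequality $w(b)(1+b^2/2)\le1$ is equivalent to $(w(b)-\frac12)^2+\frac12b^2w(b)^2\le\frac14$. Now apply the Cauchy--Schwarz inequality.

(iii) Clearly $P_w\le\int_0^\infty(\beta-\alpha y)^+dy=\beta^2/(2\alpha)$. For $\beta>0$, the formula $F(b)=(\alpha-\beta b)w(b)$ gives
\[
Q_w=\frac\beta a\,w(a),\qquad P_w=\frac\beta a\,\bigl[1-a^2(1-w(1/a))\bigr].
\]
As $aw(a)\le1$ and $a\ge\alpha/\beta$, we get $Q_w\le\beta^3/\alpha^2$. With $z=a^2\ge1$, the claim $Q_w\le P_w$ reads $z(1-\e^{-1/(2z)})\le1-\e^{-z/2}$. The two sides agree at $z=1$. On $[1,2\ln2]$ the derivative of the right side is at least $\frac14$, while that of the left side is $1-(1+t)\e^{-t}\le t^2/2\le\frac18$, where $t=1/(2z)$. For $z\ge2\ln2$ the number $\frac12$ lies between the two sides.
\end{proof}

\section{A BOUND FOR ARBITRARY DEPENDENCE}\label{sec:all}

Once the thresholds are fixed, $g(X,Y)$ is a step function $f$ of the latent pair, and the difference of any two rows, or of any two columns, of $f$ has oscillation at most $\rho(g)$. We call $f$ \emph{admissible} if it comes from a table with $\rho(g)\le1$. By homogeneity it suffices to prove upper bounds for admissible $f$. We write $B$ for the bias $\E_Cg(X,Y)-\E_\Pi g(X,Y)$.

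Let $K(C)$ be the supremum of $S_C(g)/\rho(g)$ over all tables with $\rho(g)>0$, and let $\tau(C)$ be the total variation norm of the difference of the measures defined by $C$ and $\Pi$. By \cite[Theorem~3.2]{Loginov}, $\tau(C)/4\le K(C)\le\tau(C)/2$. The classical device of writing a covariance with an independent copy sharpens the upper bound. Let $\nu_u$ be the conditional law of $V$ given $U=u$, and let $U'$ be an independent copy of $U$.

\begin{proposition}\label{prop:all}
For every copula, $K(C)\le\frac14\E\|\nu_U-\nu_{U'}\|\le\tau(C)/2$. In particular, for every table and every $|\lambda|<1$,
\[
S_\lambda(g)\le\frac{\rho(g)}{\pi}\arctan\frac{|\lambda|}{\sqrt{2(1-\lambda^2)}}\le2\rho(g)\,\varepsilon_\lambda .
\]
No constant smaller than $2$ is valid for all $g$ and $\lambda$.
\end{proposition}

\begin{proof}
We have $B=\frac12\E\int[f(U,\cdot)-f(U',\cdot)]\,d(\nu_U-\nu_{U'})$, so \eqref{eq:osc} gives the first inequality. The second is the triangle inequality through the uniform law.

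In the Gaussian case the conditional laws, on the normal scale, are $N(\lambda x,1-\lambda^2)$. Let $Z,Z'$ be independent standard normal variables. The difference of the laws at $x$ and $x'$ has norm $2\Prob\bigl(|Z|\le|\lambda||x-x'|/(2\sqrt{1-\lambda^2})\bigr)$. Averaging over $x$ and $x'$ gives $2\Prob\bigl(|Z/Z'|\le|\lambda|/\sqrt{2(1-\lambda^2)}\bigr)$, and $Z/Z'$ has the Cauchy law. The comparison with $\varepsilon_\lambda$ follows from $\arcsin|\lambda|=\arctan(|\lambda|/\sqrt{1-\lambda^2})$. As $\lambda\to1$, the copula concentrates near the diagonal, so $\tau/4\to\frac12$, whereas $\varepsilon_\lambda\to\frac14$. Since $K\ge\tau/4$, the factor $2$ is optimal.
\end{proof}

\section{THE GAUSSIAN COPULA}\label{sec:gauss}

Changing the sign of the second latent variable and reversing the columns of $g$ replaces $\lambda$ by $-\lambda$ and preserves absolute volumes. In the proofs we therefore take $\lambda>0$. We work on the normal scale, with density $\varphi$ and distribution function $\Phi$. Then $B=\iint fq$, where $q$ is the bivariate normal density minus $\varphi(x)\varphi(y)$. By Sheppard's formula, $q$ has integral $\varepsilon_\lambda$ over the positive quadrant, and likewise over the negative one. We shall use Mehler's expansion and Sz\'asz's inequality \cite[18.18.28, 18.14.9]{DLMF}:
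\begin{equation}\label{eq:mehler}
q(x,y)=\varphi(x)\varphi(y)\sum_{n\ge1}\frac{\lambda^n}{n!}\He_n(x)\He_n(y),\qquad
|\He_n(x)|\le\sqrt{n!}\,\e^{x^2/4}.
\end{equation}
The first two terms lead to the functional
\[
T_\mu(f)=\iint f(x,y)\Bigl[xy+\frac\mu2(1-x^2)(1-y^2)\Bigr]w(x)w(y)\,dx\,dy .
\]

\begin{lemma}[Perimeter bound]\label{lem:perimeter}
Let $3\le m<\infty$ and $0<\mu\le1$. If $f$ is admissible and has at most $m$ rows, then
\[
|T_\mu(f)|\le1+\frac{\mu^2}4\min\Bigl\{m-2+\frac{\mu^2}4,\ \Lambda_m(\mu)+8\Bigr\}.
\]
\end{lemma}

\begin{proof}
For an interval $I$ with endpoints $s<t$ put
\[
\alpha_I=\int_Ixw=w(s)-w(t),\qquad \beta_I=\int_I(1-x^2)w=tw(t)-sw(s),\qquad
L_I=\sqrt{\alpha_I^2+\tfrac12\mu^2\beta_I^2}.
\]
Apply Lemmas~\ref{lem:ranktwo} and~\ref{lem:N}(i), (ii) to the vectors $(\alpha_I,\mu\beta_I/2)$ of the nonempty row intervals. This gives $|T_\mu(f)|\le\frac12\sum_IL_I$. Reflection in $0$ does not change $L_I$. For $0\le s<t\le\infty$,
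\begin{equation}\label{eq:cell}
L_I\le\alpha_I+\frac{\mu^2}4\,\frac{\beta_I^2}{\alpha_I},\qquad
\frac{\beta_I^2}{\alpha_I}=s^2w(s)-t^2w(t)+\frac{(t-s)^2}{\e^{t^2/2}-\e^{s^2/2}} ;
\end{equation}
the identity is checked by multiplying by $\alpha_I$. The last fraction is $0$ if $t=\infty$, and at most $2(t-s)/(t+s)\le2$ otherwise.

\emph{First bound.} Let $I_0$ be the row interval containing $0$, with endpoints $-a'\le0\le a$. Write $w(a)=\cos^2\vartheta$ and $w(a')=\cos^2\vartheta'$ with $\vartheta,\vartheta'\in[0,\pi/2]$, and put $\gamma=1-\mu^2/2$. We have $a^2w(a)\le2(1-w(a))=2\sin^2\vartheta$. Telescoping in \eqref{eq:cell}, the intervals to the right of $I_0$ contribute at most
\begin{equation}\label{eq:side}
w(a)+\tfrac14\mu^2a^2w(a)\le1-\gamma\sin^2\vartheta ,
\end{equation}
plus $\mu^2/2$ for each bounded interval among them. The same holds on the left with $\vartheta'$.

If $I_0=\R$, the sum is zero. If $I_0$ is a half-line, then $L_{I_0}=L_{\R\setminus I_0}\le1$ by \eqref{eq:cell} and \eqref{eq:side}, and so $\sum L_I\le2+(m-2)\mu^2/2$.

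Now let $I_0$ be bounded, so that at most $m-3$ other intervals are bounded. With $\sigma=\vartheta+\vartheta'$ and $\xi=\vartheta-\vartheta'$,
\[
\alpha_{I_0}=\sin\sigma\sin\xi,\qquad 0\le\beta_{I_0}\le\sqrt2\sin\sigma\cos\xi,\qquad
\sin^2\vartheta+\sin^2\vartheta'=1-\cos\sigma\cos\xi ,
\]
where we used $aw(a)\le\sqrt2\sin\vartheta\cos\vartheta$. By the Cauchy--Schwarz inequality and $\gamma^2+\mu^2=1+\mu^4/4$,
\begin{align*}
\sum_IL_I-(m-3)\frac{\mu^2}2
&\le2-\gamma+\gamma\cos\sigma\cos\xi+\sin\sigma\sqrt{\sin^2\xi+\mu^2\cos^2\xi}\\
&\le2-\gamma+\sqrt{1+\mu^4/4}\ \le\ 2+\frac{\mu^2}2+\frac{\mu^4}8 .
\end{align*}

\emph{Second bound.} Cut the intervals further at $0$, $\pm\mu$ and $\pm1$. By the triangle inequality $\sum L_I$ does not decrease, and now $\sum|\alpha_I|=2$. We bound $\sum(L_I-|\alpha_I|)$ in three zones.

In $[-\mu,\mu]$ each term is at most $\mu|\beta_I|/\sqrt2$, which gives a total of at most $\sqrt2\mu^2$. Outside $[-1,1]$, the Cauchy--Schwarz inequality gives $\beta_I^2/|\alpha_I|\le\int_I(1-x^2)^2|x|^{-1}w$, so the total is at most $\frac12\mu^2\int_1^\infty(x^3-x)w=\e^{-1/2}\mu^2$.

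At most $m+1$ intervals remain. Since $x^2w(x)$ increases on $[0,1]$, \eqref{eq:cell} shows that $[s,t]\subset[\mu,1]$, or its mirror image, contributes at most $\frac12\mu^2\tanh(\frac12\ln(t/s))$. The arguments of $\tanh$ add up to $\ln(1/\mu)$. By concavity the sum of the hyperbolic tangents is at most
\[
(m+1)\tanh\frac{\ln(1/\mu)}{m+1}\le\Lambda_m(\mu)+3 .
\]
It remains to note that $3+2\sqrt2+2\e^{-1/2}<8$.
\end{proof}

For unrestricted $m$ the additive constant can be found exactly. Put
\begin{gather*}
J(\mu)=\int_0^1\!\!\int_0^1\Bigl[\frac\mu2(1-x^2)(1-y^2)-xy\Bigr]^+w(x)w(y)\,dx\,dy,\\
c_0=\frac32+\ln2-\frac2{\sqrt\e}-\int_0^{1/2}\frac{1-\e^{-t}}t\,dt=0.5362\ldots
\end{gather*}

\begin{lemma}\label{lem:J}
As $\mu\downarrow0$, $|T_\mu(f)|\le1+2J(\mu)+o(\mu^2)$ uniformly in admissible $f$, and
$J(\mu)=\frac18\mu^2\bigl(\ln(1/\mu)+c_0+o(1)\bigr)$.
\end{lemma}

\begin{proof}
\emph{Splitting the weight.} Let $h=\sqrt\mu<1$ and $\kappa=hw(h)/w(1)\le1$. The functions
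\[
\omega_1(x)=w(x)\bigl(\1\{|x|\le h\}+\kappa\1\{|x|>1\}\bigr),\qquad \omega_2=w-\omega_1
\]
are weights, because $xw(x)$ is a primitive of $(1-x^2)w(x)$. Split the factor $w(x)$ in $T_\mu(f)$ as $\omega_1(x)+\omega_2(x)$. In the first part apply Lemma~\ref{lem:ranktwo} to the rows of $f$, with weight $w$. In the second part apply it to the columns, with weight $\omega_2$. The seminorm of an integral is at most the integral of the seminorm, so
\[
|T_\mu(f)|\le\int_\R\omega_1(t)\,N_w\bigl(t,\tfrac\mu2(1-t^2)\bigr)dt
+\int_\R w(t)\,N_{\omega_2}\bigl(t,\tfrac\mu2(1-t^2)\bigr)dt .
\]
Let $P_\omega$ and $Q_\omega$ be evaluated at $(t,\frac\mu2|1-t^2|)$. By Lemma~\ref{lem:N}(i), (iii), the right-hand side equals
\begin{equation}\label{eq:split}
1+2\int_0^\infty\omega_1P_w\,dt+2\int_0^\infty wP_{\omega_2}\,dt+2\int_0^\infty w\,(Q_{\omega_2}-P_{\omega_2})^+dt .
\end{equation}

\emph{The three integrals.} Over $0<t<1$ the first two integrals are the parts of $J(\mu)$ with $x\le h$ and with $x>h$, respectively. For $t>1$ we have $P_{\omega_2}\le P_w\le\mu^2t^3$, so the rest of the first integral is $O(\kappa\mu^2)$. Since $\omega_2=0$ on $[0,h]$, we have $P_{\omega_2}=0$ for $1<t\le2h/\mu$. As $h/\mu\to\infty$, the rest of the second integral is $o(\mu^2)$.

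For the third integral, $Q_{\omega_2}\le Q_w\le P_w=P_{\omega_1}+P_{\omega_2}$ gives $(Q_{\omega_2}-P_{\omega_2})^+\le\min\{P_{\omega_1},Q_w\}$. This is at most $\min\{h\mu,\mu^3/t^2\}$ for $t<1$ and at most $\mu^3t^4$ for $t>1$. The integral is thus at most $2\sqrt h\,\mu^2+O(\mu^3)$, and \eqref{eq:split} equals $1+2J(\mu)+o(\mu^2)$.

\emph{Expansion of $J$.} Let $\eta=\mu^{1/3}$. The integrand of $J$ vanishes unless $xy\le\mu/2$. Its support is therefore covered by three disjoint sets: the square $[0,\eta]^2$, the strip $\{x>\eta,\ y\le\eta^2\}$, and the mirror image of that strip. On the square the factors $1-x^2$, $1-y^2$, $w(x)$, $w(y)$ are $1+O(\eta^2)$, and the integrand is monotone in each of them. The square contributes
\[
(1+O(\eta^2))\int_0^{\mu/2}\Bigl(\frac\mu2-z\Bigr)\ln\frac{\eta^2}z\,dz
=\frac{\mu^2}8\Bigl(\ln\frac{2\eta^2}\mu+\frac32+o(1)\Bigr).
\]
On the strip the same applies to the factors in $y$. Integrating in $y$ first, each strip contributes
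\[
(1+O(\eta^2))\,\frac{\mu^2}8\int_\eta^1\frac{(1-x^2)^2}x\,w(x)\,dx
=\frac{\mu^2}8\Bigl(\ln\frac1\eta-\frac1{\sqrt\e}-\frac12\int_0^{1/2}\frac{1-\e^{-t}}t\,dt+o(1)\Bigr),
\]
where we used $\int_0^1(x^3-2x)w=-\e^{-1/2}$. Adding the three parts completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(a)] For $3\le m\le\infty$, $0<|\lambda|\le\frac12$ and every table with $\min(r,c)\le m$,
\begin{equation}\label{eq:main}
0\le S_\lambda(g)-\frac{\arcsin|\lambda|}{2\pi}\,\rho(g)
\le\frac{\rho(g)\,|\lambda|^3}{8\pi(1-|\lambda|)}\Bigl(\min\{m-2,\ \Lambda_m(\lambda)+8\}+8|\lambda|\Bigr).
\end{equation}
In particular $S_\lambda(g)=|\lambda|\rho(g)/(2\pi)+O(|\lambda|^3)$ for every fixed table.
\item[(b)] As $\lambda\to0$, uniformly in $3\le m\le\infty$,
\[
K_m(\lambda)=\frac{\arcsin|\lambda|}{2\pi}+(1+o(1))\,\frac{|\lambda|^3}{8\pi}\,\Lambda_m(\lambda).
\]
For fixed finite $m\ge3$, the $m\times m$ table $g_m(i,j)=\1\{j\le i<m\}$ has $\rho(g_m)=1$ and
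$S_\lambda(g_m)=\varepsilon_\lambda+(m-2+o(1))\lambda^3/(8\pi)$ as $\lambda\downarrow0$.
\item[(c)] As $\lambda\to0$,
\[
K_\infty(\lambda)=\frac{\arcsin|\lambda|}{2\pi}+\frac{|\lambda|^3}{8\pi}\Bigl(\ln\frac1{|\lambda|}+c_0+o(1)\Bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Regrouping the expansion.} Let $f$ be admissible and $0<\lambda\le\frac12$. By \eqref{eq:mehler}, $B=\sum_{n\ge1}\lambda^nB_n/n!$, where $B_n=\iint f(x,y)\He_n(x)\He_n(y)\varphi(x)\varphi(y)\,dx\,dy$. Two applications of \eqref{eq:osc} give $|B_n|\le\frac14(\int|\He_n|\varphi)^2\le n!/4$, the termwise estimate of \cite{Loginov}. We use it only for $n\ge4$. With $\mu=\lambda/(1-\lambda)\le1$,
\[
2\pi\sum_{n=1}^3\frac{\lambda^n}{n!}B_n=\lambda(1-\lambda)\,T_\mu(f)+2\pi\lambda^2\Bigl(B_1+\frac\lambda6B_3\Bigr).
\]
Put $f^\square(x,y)=f(x,y)-f(-x,y)-f(x,-y)+f(-x,-y)$, so that $|f^\square|\le1$. Then
\[
2\pi\Bigl(B_1+\frac\lambda6B_3\Bigr)=\int_0^\infty\!\!\int_0^\infty f^\square(x,y)\Bigl[1+\frac\lambda6(x^2-3)(y^2-3)\Bigr]xw(x)\,yw(y)\,dx\,dy .
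\]
Under the probability density $xw(x)$ on $(0,\infty)$, the function $x^2-3$ has mean $-1$ and second moment $5$. By the Cauchy--Schwarz inequality the last integral is at most $(1+\lambda/3+25\lambda^2/36)^{1/2}\le1+\lambda/6+\lambda^2/3$ in absolute value. Since $\lambda+\lambda^3/6\le\arcsin\lambda$, we obtain
\begin{equation}\label{eq:reduce}
2\pi|B|\le\arcsin\lambda+\lambda(1-\lambda)\bigl(|T_\mu(f)|-1\bigr)+\frac{\lambda^4}3+\frac{\pi\lambda^4}{2(1-\lambda)} .
\end{equation}

\emph{Upper bounds.} The right side of \eqref{eq:main} is nondecreasing in $m$, and $q$ is symmetric. We may thus assume that $m$ is finite and that $f$ has at most $m$ rows. Insert Lemma~\ref{lem:perimeter} in \eqref{eq:reduce}, using $\lambda(1-\lambda)\mu^2=\lambda^3/(1-\lambda)$, $\Lambda_m(\mu)\le\Lambda_m(\lambda)$ and $\mu^2/4\le\lambda^2$. This gives
\[
2\pi|B|-\arcsin\lambda\le\frac{\lambda^3}{4(1-\lambda)}\Bigl(\min\{m-2,\Lambda_m(\lambda)+8\}+\lambda^2+\tfrac43\lambda(1-\lambda)+2\pi\lambda\Bigr).
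\]
The last three terms add up to at most $8\lambda$. Together with \eqref{eq:lower} this proves (a). Inserting Lemma~\ref{lem:J} in \eqref{eq:reduce} instead gives the upper bound in (c).

\emph{Staircase tables.} A staircase with $k$ steps is a set $D=\bigcup_{i=1}^k[x_{i-1},x_i]\times[0,y_i]$ with $0=x_0<\dots<x_k$ and $y_1>\dots>y_k>0$. Given staircases $D,D'$ with $k,k'\ge0$ steps, define, up to boundary lines,
\[
f(x,y)=\1\{x\le0,\ y\le0\}+\1_D(-x,y)+\1_{D'}(x,-y).
\]
This comes from a table with $k+k'+2$ rows and as many columns. Each row is the indicator of $(-\infty,s]$ or of $(-s,0]$ for some $s\ge0$. These sets are nested, so the difference of two rows takes values in $\{0,1\}$ or in $\{0,-1\}$, and $\rho=1$. The bias is
\begin{equation}\label{eq:stair}
B=\varepsilon_\lambda+\iint_Dq(-x,y)\,dx\,dy+\iint_{D'}q(-x,y)\,dx\,dy .
\end{equation}
On $\Omega=\{(x,y)\in[0,1]^2:xy\le\lambda\}$ the third term of \eqref{eq:mehler} is $O(\lambda^3xy)=O(\lambda^4)$. Hence, uniformly on $\Omega$,
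\begin{align}
2\pi q(-x,y)&=\lambda\Bigl[\frac\lambda2(1-x^2)(1-y^2)-xy\Bigr]w(x)w(y)+O(\lambda^4)\label{eq:local}\\
&=\tfrac12\lambda^2-\lambda xy+O\bigl(\lambda^2(x^2+y^2)+\lambda^4\bigr).\notag
\end{align}

\emph{Lower bound in (c).} The set on which the integrand of $J(\lambda)$ is positive lies in $\Omega$ and is the region under a decreasing curve. Let $D=D'$ exhaust it. By \eqref{eq:stair} and \eqref{eq:local}, $K_\infty(\lambda)\ge\varepsilon_\lambda+\lambda J(\lambda)/\pi-O(\lambda^4)$, and Lemma~\ref{lem:J} completes the proof of (c).

\emph{Lower bounds in (b).} Let $\eta\le1$, choose $\lambda/\eta\le x_1<\dots<x_k\le\eta$, and put $y_i=\lambda/(x_{i-1}+x_i)$. Then $D\subset\Omega\cap[0,\eta]^2$, so $\iint_D(x^2+y^2)\le\lambda\eta^2$. Integrating \eqref{eq:local} over each step gives, with an absolute implied constant,
\begin{equation}\label{eq:steps}
\frac{8\pi}{\lambda^3}\iint_Dq(-x,y)\,dx\,dy=\sum_{i=1}^k\frac{x_i-x_{i-1}}{x_i+x_{i-1}}+O(\eta^2+\lambda).
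\end{equation}
Write $\Theta_m(\lambda)=8\pi\lambda^{-3}(K_m(\lambda)-\varepsilon_\lambda)$.

First fix a finite $m$. Take $D'$ empty, $k=m-2$, $x_i=\lambda^{1-i/(k+1)}$ and $\eta=\lambda^{1/(k+1)}$. The resulting table is $g_m$, and \eqref{eq:steps} tends to $m-2$. With (a), this proves the assertion about $g_m$ and shows that $\Theta_m(\lambda)\to m-2$.

Next, for finite $m\ge4$, take $D=D'$ with $k=\lfloor(m-2)/2\rfloor$, $x_i=\lambda^{1-i/k}$ and $\eta=1$. Every summand in \eqref{eq:steps} is at least $\tanh(\ln(1/\lambda)/(2k))$. Since $m-3\le2k\le m-2$, we get $\Theta_m\ge\Lambda_m-O(1)$ uniformly in $m$. This inequality passes to $m=\infty$ in the limit. By (a), also $\Theta_m\le(\Lambda_m+12)/(1-\lambda)$.

Finally, every sequence of pairs $(m,\lambda)$ with $\lambda\to0$ has a subsequence on which $m$ is either a finite constant or tends to infinity. In the first case $\Theta_m$ and $\Lambda_m$ both tend to $m-2$. In the second case $\Lambda_m\to\infty$, and the last two inequalities apply. In both cases $\Theta_m/\Lambda_m\to1$, which proves the uniformity in (b).
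\end{proof}

The tables $g_m$ have several extremal rectangles. When there is only one, the excess over \eqref{eq:lower} vanishes near independence.

\begin{theorem}\label{thm:exact}
Let $\rho(g)>0$ and $0<\delta\le1$, and suppose that all rectangles of $g$ but one have absolute volume at most $(1-\delta)\rho(g)$. Then
\[
S_\lambda(g)=\frac{\arcsin|\lambda|}{2\pi}\,\rho(g)\qquad\text{for }|\lambda|\le\frac\delta{33}.
\]
\end{theorem}

\begin{proof}
Let $\rho(g)=1$, fix the thresholds, and let $i<i'$ be the rows of the extremal rectangle. Let $F$ be the set of $x>0$ for which the grades of $-x$ and $x$ do not form the pair $(i,i')$. Define $F'$ in the same way for the columns. Each of these sets is the complement in $(0,\infty)$ of a possibly empty interval. Put
\[
W(F)=\int_F\varphi(x)\bigl(\Phi(x)-\tfrac12\bigr)dx,\qquad W=\max\{W(F),W(F')\}.
\]
Write $q=q_{\rm o}+q_{\rm e}$ for the sums of the odd and the even terms in \eqref{eq:mehler}.

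\emph{Loss in the odd part.} On the positive quadrant $q_{\rm o}(x,y)=\frac12(q(x,y)-q(x,-y))$ is nonnegative and has integral $\varepsilon_\lambda$. By concavity of $\Phi$ on $[0,\infty)$,
\[
\int_0^\infty q_{\rm o}(x,y)\,dy=\varphi(x)\Bigl(\Phi\Bigl(\frac{\lambda x}{\sqrt{1-\lambda^2}}\Bigr)-\frac12\Bigr)\ge\lambda\varphi(x)\bigl(\Phi(x)-\tfrac12\bigr),\qquad x>0 .
\]
If $x\in F$ or $y\in F'$, then $|f^\square(x,y)|\le1-\delta$. Therefore
\[
\Bigl|\iint fq_{\rm o}\Bigr|=\Bigl|\iint_{x,y>0}f^\square q_{\rm o}\Bigr|\le\varepsilon_\lambda-\delta\lambda W .
\]

\emph{Gain in the even part.} Let $\bar f(x,y)$ be the average of the four values $f(\pm x,\pm y)$. Choose $x_0,y_0>0$, with $x_0\notin F$ if possible and $y_0\notin F'$ if possible. On the positive quadrant the function
\[
\tilde f(x,y)=\bar f(x,y)-\bar f(x,y_0)-\bar f(x_0,y)+\bar f(x_0,y_0)
\]
is bounded by $1$ in absolute value and vanishes outside $F\times F'$. The marginals of $q_{\rm e}$ on this quadrant are zero. Hence, by \eqref{eq:mehler},
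\[
\Bigl|\iint fq_{\rm e}\Bigr|=4\Bigl|\iint_{x,y>0}\tilde fq_{\rm e}\Bigr|
\le\frac{2\lambda^2}{\pi(1-\lambda^2)}\,H(F)H(F'),\qquad H(F)=\int_F\e^{-x^2/4}dx .
\]

\emph{Comparison.} For independent standard normal $Z,Z'$ and a Borel set $A\subset(0,\infty)$,
\[
H(A)=\sqrt\pi\,\Prob(\sqrt2|Z|\in A),\qquad W(A)=\tfrac18\Prob(\max\{|Z|,|Z'|\}\in A).
\]
It follows at once that $H(A)^2\le8\pi W(A)$ for $A=(0,a)$. The same holds for $A=(b,\infty)$, because
\[
\Prob(\sqrt2|Z|>b)^2\le\Prob(|Z|+|Z'|>\sqrt2\,b)=\Prob(\max\{|Z|,|Z'|\}>b)
\]
by rotation invariance. Up to endpoints, each of $F,F'$ is a disjoint union of at most two such intervals, so $H(F)H(F')\le16\pi W$. Altogether
\[
|B|\le\varepsilon_\lambda-\lambda W\Bigl(\delta-\frac{32\lambda}{1-\lambda^2}\Bigr)\le\varepsilon_\lambda
\]
for $\lambda\le\delta/33$. The reverse inequality for $S_\lambda(g)$ is \eqref{eq:lower}.
\end{proof}

\begin{remark}[The range of $\lambda$ has the right order]\label{rem:gap}
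Let $0<\delta\le\frac19$, and take a $3\times3$ table whose mixed differences, that is, the volumes of the four unit rectangles, are
\[
\begin{pmatrix}1-2\delta&3\delta-1\\ \delta&1-2\delta\end{pmatrix}.
\]
The full rectangle has volume $1$, and all others have absolute volume at most $1-\delta$. Put $s=\sqrt{1-\lambda^2}$. By Taylor's formula, the integral of $q$ over $(-\infty,a]\times(-\infty,b]$ is
\[
\varepsilon_\lambda-\frac{\lambda(a^2+b^2)}{4\pi s}+\frac{(1-s)ab}{2\pi s}+o(a^2+b^2).
\]
The bias is the sum of these integrals at the pairs of thresholds, weighted by the mixed differences \cite[Lemma~2.1]{Loginov}. Row thresholds $(-t,0)$ and column thresholds $(0,t)$ give
\[
B=\varepsilon_\lambda+\frac{t^2}{2\pi s}\bigl[(1-3\delta)(1-s)-\delta\lambda\bigr]+o(t^2).
\]
Since $1-s>\lambda^2/2$, the bracket is positive for $\lambda\ge3\delta$. Thus $\delta/33$ cannot be replaced by $3\delta$ in Theorem~\ref{thm:exact}.
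\end{remark}

\section{OTHER COPULA FAMILIES}\label{sec:families}

The absence of a quadratic excess over \eqref{eq:lower} is not peculiar to the normal law. It follows from a stability property of two-point marginals, which we prove with Hoeffding's decomposition \cite{Hoeffding}. We say that a function on $[0,1]$ \emph{changes sign once} if it is nonnegative on one side of some point and nonpositive on the other. We write $(a\otimes b)(u,v)=a(u)b(v)$.

\begin{theorem}\label{thm:stable}
Let $C$ have a density $p$. Let $a,b$ be nonzero elements of $L^1[0,1]$ that have integral zero and change sign once. Then
\[
\varepsilon(C)\le K(C)\le\varepsilon(C)+\frac54\iint\Bigl(|p-1-a\otimes b|-\frac19|a\otimes b|\Bigr)^+du\,dv .
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:lower}. Let $U_\pm,V_\pm$ be independent, with densities proportional to $a^\pm,b^\pm$. Let $U_0$ have the equal mixture of the laws of $U_+$ and $U_-$, which has density $|a|/\|a\|_1$, and define $V_0$ likewise, independent of $U_0$. Given an admissible $f$, replace it by
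\[
\E\bigl[f(u,v)-f(u,V_0)-f(U_0,v)+f(U_0,V_0)\bigr].
\]
This changes neither the volumes nor the bias. Now $|f|\le1$ and $\E f(U_0,v)=\E f(u,V_0)=0$ for all $u,v$.

Let $s_a,s_b$ be $\pm1$-valued functions with a single jump such that $a=s_a|a|$ and $b=s_b|b|$, and put $h=f-\frac14s_a\otimes s_b$. Then $|h|\le\frac54$ and $\E h(U_0,v)=\E h(u,V_0)=0$. By admissibility,
\[
D:=-\sum_{\sigma,\sigma'=\pm}\sigma\sigma'\,h(U_\sigma,V_{\sigma'})=1-\sum_{\sigma,\sigma'=\pm}\sigma\sigma'\,f(U_\sigma,V_{\sigma'})\ge0 .
\]
Taking conditional expectations, and using $\E h(u,V_-)=-\E h(u,V_+)$ and its analogue in the first variable, we find
\[
-\sigma\sigma'\,h(U_\sigma,V_{\sigma'})=\E[D\mid U_\sigma,V_{\sigma'}]-\tfrac12\E[D\mid U_\sigma]-\tfrac12\E[D\mid V_{\sigma'}]+\tfrac14\E D .
\]
Hence $\E|h(U_0,V_0)|\le\frac94\E D$. On the other hand $\iint h\,(a\otimes b)=-\frac14\|a\|_1\|b\|_1\E D$. It follows that
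\[
\iint h\,(a\otimes b)\le-\frac19\iint|h|\,|a\otimes b| .
\]
The integral of $\frac14(s_a\otimes s_b)(p-1)$ is, up to sign, the value of $C-\Pi$ at the pair of jump points. Therefore
\[
B\le\varepsilon(C)+\iint|h|\Bigl(|p-1-a\otimes b|-\frac19|a\otimes b|\Bigr).
\]
Use $|h|\le\frac54$, and apply the same argument to $-f$.
\end{proof}

\begin{corollary}\label{cor:families}
Let $C_\theta$ be the Ali--Mikhail--Haq, Frank or Plackett family, or the Clayton family with $\theta>0$. Let $\theta_0$ correspond to independence and put $t=\theta-\theta_0$. As $t\to0$,
\[
S_{C_\theta}(g)=\rho(g)\Bigl[\varepsilon(C_\theta)+O\bigl(|t|^3\ln(1/|t|)\bigr)\Bigr],
\]
with an implied constant that depends on the family only.
\end{corollary}

\begin{proof}
The first three families are real-analytic in $(u,v,\theta)$ near $[0,1]^2\times\{\theta_0\}$, and their $\theta$-derivative at $\theta_0$ is a positive multiple of $uv(1-u)(1-v)$. This is evident for the Ali--Mikhail--Haq copula $uv/(1-\theta(1-u)(1-v))$; for the other two see \cite[Section~5]{Loginov}. Thus the density is $1+\kappa t(1-2u)(1-2v)+O(t^2)$ uniformly, for some $\kappa>0$. Take the linear term as $a\otimes b$ in Theorem~\ref{thm:stable}. The integrand is $O(t^2)$ and vanishes unless $|1-2u||1-2v|=O(|t|)$, which defines a set of area $O(|t|\ln(1/|t|))$.

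For the Clayton family put $x=-\ln u$, $y=-\ln v$ and $M=1+x+y$. The density satisfies
\[
\ln p=\ln(1+t)+(1+t)(x+y)-(2+1/t)\ln(\e^{tx}+\e^{ty}-1).
\]
For $M\le t^{-1/2}$ the last logarithm equals $t(x+y)-t^2xy+O(t^3M^3)$, whence $p=1+t(1-x)(1-y)+O(t^2M^4)$. Again take the linear term as $a\otimes b$. In this region the integrand is $O(t^2M^4)$ and vanishes unless $|1-x||1-y|=O(tM^4)$. That set meets each unit square of the $(x,y)$-plane in area $O(tM^4\ln(1/t))$. Summing over the squares with the Jacobian $\e^{-x-y}$ gives $O(t^3\ln(1/t))$. For $M>t^{-1/2}$ the integrand is at most $p+1+tM^2$. Since the marginals are uniform, its integral over this region decays faster than any power of $t$.
\end{proof}

\section{EXAMPLES}\label{sec:examples}

Table~\ref{tab:ratio} shows how closely $\rho(g)$ determines $S_\lambda(g)$ for tables with at most four grades on one scale. It compares bounds that do not use $V(g)$. At moderate correlations the bounds of \cite{Loginov} that involve $V(g)$ can still be the better ones when $V(g)/\rho(g)$ is small.

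\begin{table}[ht]
\centering
\caption{Upper bounds for $S_\lambda(g)/(\rho(g)\varepsilon_\lambda)$ when $\min(r,c)\le4$. The first row is quoted from \cite{Loginov}. The second evaluates \eqref{eq:main} for $|\lambda|\le0.3$ and Proposition~\ref{prop:all} otherwise, rounded up.}\label{tab:ratio}
\begin{tabular}{@{}lccccc@{}}
\toprule
$|\lambda|$ & 0.1 & 0.2 & 0.3 & 0.6 & 0.9\\
\midrule
\cite[Theorems~3.2 and~4.3]{Loginov} & 1.08 & 1.17 & 1.27 & 1.77 & 2.89\\
present bounds & 1.008 & 1.045 & 1.140 & 1.516 & 1.733\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[Two applied tables]
The $4\times4$ evaluation matrix of \cite[Example~6.1]{Loginov} has $\rho=1$. At $\lambda=0.2$ the upper bound given there is $0.0374$, and the largest bias found there by optimisation is $0.0323$. Inequality \eqref{eq:main} gives $0.0335$. The colon cancer staging table of \cite[Example~6.2]{Loginov} has $m=3$ and $\rho=1$. At the fitted value $\lambda=0.152$ the lower bound is about $0.0243$, and \eqref{eq:main} reduces the upper bound from $0.0273$ to $0.0247$.
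\end{example}

\begin{example}[The bidiagonal table]
The mixed differences of $g_4$ are $1$ on the diagonal, $-1$ on the superdiagonal and $0$ elsewhere. For this table \cite[Section~7]{Loginov} reports an excess over $\varepsilon_\lambda$ with a numerical exponent close to $3$. By Theorem~\ref{thm:main}(b) the excess is $(1+o(1))\lambda^3/(4\pi)$ as $\lambda\downarrow0$, and no table with four rows and $\rho=1$ has a larger cubic coefficient.
\end{example}

\section{DISCUSSION}\label{sec:discussion}

\textbf{The effect of additional grades.} For $\lambda>0$ the normal density exceeds the independence density not only on most of the two concordant quadrants, but also on thin hyperbolic regions along the axes of the discordant ones. A staircase table can give these regions a higher score without increasing $\rho$. One step gains about $\lambda^3/(8\pi)$ if its scale is well separated from those of the other steps. The useful scales range from $\lambda$ to $1$, so the gain saturates when the number of grades reaches the order $\ln(1/\lambda)$. The function $\Lambda_m$ describes this transition.

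\textbf{What remains open.} Theorem~\ref{thm:main} is sharp for the class of tables of a given size. It does not identify the cubic term of each individual table with ties. We also do not have $K_m(\lambda)$ exactly at a fixed $\lambda\ne0$. The constant $33$ in Theorem~\ref{thm:exact} has not been optimised; by Remark~\ref{rem:gap} it cannot be lowered to $3$. For the families of Corollary~\ref{cor:families} we have proved only an upper bound on the excess.

\end{document}
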